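# Multi-Task Reinforcement Learning That Pays Only for Contested Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-task problem of Zhang and Wang, $M$ players each play $K$ episodes in $\epsilon$-dissimilar tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. The known collective regret bound charges every player for every near-optimal state-action pair, so it never falls below $MH\sqrt{SK}$. We prove a bound with leading terms $\tilde O(H\sqrt{SAMK}+MH\sqrt{dK})$, where $d$ is the number of near-optimal pairs *minus* $S$, and we attain it without knowledge of $\epsilon$. We also give a matching lower bound for every $d$ and large $K$, and an improved gap-dependent bound for known $\epsilon$.

## 1 Introduction

Consider a fleet of reinforcement learning (RL) agents, such as assistive robots in different homes, that work on variants of one task. At most states the same action is clearly best for every agent, and only a few decisions are close enough to depend on the variant. Ideally, the fleet would learn the common decisions once, and each agent would explore only the few that remain.

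Zhang and Wang [1] model this setting as $\epsilon$-Multi-Player Episodic Reinforcement Learning ($\epsilon$-MPERL). They identify a set $\mathcal I_\epsilon$ of *subpar* state-action pairs whose exploration cost can be shared. For the other pairs, their regret bound contains the term $MH\sqrt{|\mathcal I_\epsilon^C|K}$.

This guarantee has two limitations. First, optimal actions are never subpar, so $|\mathcal I_\epsilon^C|\ge S$. The guaranteed gain over learning alone is therefore at most $\sqrt A$, however many players take part. Second, the algorithm must be given $\epsilon$. Even for bandits, the existing method for unknown $\epsilon$ loses a polynomial factor, and such a loss has been conjectured to be unavoidable [2]. Can the players share the cost of everything except the close decisions, without being told how similar they are?

We show that they can. Specifically:

1. We introduce *contested* pairs, whose number is within a factor of two of $d=|\mathcal I_\epsilon^C|-S$. We give an algorithm whose regret has leading terms $\tilde O(H\sqrt{SAMK}+MH\sqrt{dK})$. Up to logarithms, our bound is never larger than that of [1], and its leading terms can be smaller by a factor of $\sqrt S$ or more. The same algorithm improves the gap-dependent bound of [1].

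2. We obtain the same leading terms when $\epsilon$ is unknown. This answers a question left open in [1], and shows that the loss conjectured in [2] can be avoided.

3. We prove a matching lower bound for every $0\le d\le S(A-1)$ and large $K$. The lower bound of [1] covers only $d\ge 3S+4HA$.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. For a failure probability $\delta\in(0,1)$, we set $L=c_1\ln(2MSAK/\delta)$, where $c_1$ is a sufficiently large absolute constant.

**Multi-task RL in episodic MDPs.** We use the model of [1]. Player $p\in[M]$ faces an MDP with transition kernel $P_p$ and random rewards in $[0,1]$ with means $R_p$. Given the state and action, the reward and the next state are independent. The states, actions, horizon and initial distribution are common to all players. The $S$ states are partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$, so $H\le S$. Episodes start in $\mathcal S_1$, advance one layer per step, and end in a terminal state $\bot$, where every value function is zero. We write $x=(s,a)$ for a state-action pair.

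**Interaction process.** In each of $K$ episodes, every player chooses a policy and runs it independently in its own MDP. The trajectories are then shared. A policy may depend on the earlier steps of its episode; ours use one bit of memory.

**Value functions and gaps.** Let $V_p^\star$ and $Q_p^\star$ be the optimal value functions of player $p$, and let $\mathrm{gap}_p(s,a)=V_p^\star(s)-Q_p^\star(s,a)$. Let $\mathrm{gap}_{p,\min}$ be the smallest positive gap of $p$, or $H$ if there is none. Put $\mathrm{gap}_{\min}=\min_p\mathrm{gap}_{p,\min}$.

**Performance metric.** The collective regret $\mathrm{Reg}(K)$ is the sum, over players and episodes, of the optimal expected return minus the expected return of the executed policy. Let $\mathbb E_k$ denote expectation given the history and the policies at the start of episode $k$. By telescoping,
$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{p=1}^M\mathbb E_k\Big[\sum_{h=1}^H\mathrm{gap}_p(x^k_{h,p})\Big].\tag{1}$$

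**Notion of similarity.**

**Definition 1** ([1]). The MDPs are *$\epsilon$-dissimilar* if, for all $p,q,x$,
$$|R_p(x)-R_q(x)|\le\epsilon,\qquad \|P_p(\cdot|x)-P_q(\cdot|x)\|_1\le\epsilon/H.$$
The set of *subpar* pairs is $\mathcal I_\epsilon=\{x:\mathrm{gap}_p(x)>96H\epsilon\text{ for some }p\}$.

**Lemma 2** ([1, Lemma 2]). *For $\epsilon$-dissimilar MDPs, $|\mathrm{gap}_p(x)-\mathrm{gap}_q(x)|\le4H\epsilon$ for all $p,q,x$.*

**Baseline: Multi-task-Euler.** Given $\epsilon$, the algorithm of [1] has, with high probability, regret
$$\tilde O\Big(H\sqrt{|\mathcal I_\epsilon|MK}+MH\sqrt{|\mathcal I_\epsilon^C|K}+MH^4S^2A\Big).\tag{2}$$
It also satisfies the gap-dependent bound
$$\tilde O\Big(\sum_{x\in\mathcal I_\epsilon}\frac{H^3}{\min_p\mathrm{gap}_p(x)}+\sum_{p}\sum_{x\notin\mathcal I_\epsilon}\frac{H^3}{\mathrm{gap}_p(x)\vee\mathrm{gap}_{p,\min}}+MH^4S^2A\Big).\tag{3}$$

## 3 Algorithm

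Our first algorithm, **Handover**, takes a tolerance $\tau\ge0$ and a group $G\subseteq[M]$ of players. It labels each state in one of three ways:

- A state is *settled* once the pooled data have identified its best action.
- A state is *private* once the pooled data show that several of its actions are nearly optimal.
- All other states are *open*.

Each player solves a small problem of its own on the private states. On reaching an open state, it hands control to a shared policy for the rest of the episode.

> **Algorithm 1: Handover$(\tau,G)$**
>
> All states are initially open. For each episode:
>
> 1. Compute the shared bounds (4), and from them $\bar\pi$, $W$, $\mathcal A(s)$ and $w(s)$.
> 2. For every open state $s$: if $|\mathcal A(s)|=1$, make $s$ settled with that action. Otherwise, if $w(s)\le24H\tau$, make $s$ private with *menu* $\mathcal A(s)$. These assignments are permanent.
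> 3. Every $p\in G$ computes its private bounds (5) and plays as follows.
>    - At a settled state, take its action.
>    - At a private state, take the menu action that maximizes $\tilde Q_p$ (a *private step*).
>    - At the first open state $s$, take the action in $\mathcal A(s)$ that maximizes $W(s,\cdot)$ (the *handover*). Then follow $\bar\pi$ to the end of the episode, ignoring all labels.
> 4. Add all observed transitions to the pool, and store one record for each private step.

**Confidence bounds.** For $u\in[0,H]^n$, let $\langle u\rangle$ be the average of its entries and $\mathrm{var}(u)=\frac1n\sum_i(u_i-\langle u\rangle)^2$. Define
$$b_\lambda(u)=2\lambda\,\mathrm{var}(u)+\frac{3L}{\lambda n},\qquad b(u)=\min_{0<\lambda\le1/(4H)}b_\lambda(u).$$
Put $\mathrm{up}(u)=\langle u\rangle+b(u)$ and $\mathrm{lo}(u)=\langle u\rangle-b(u)$. When $n=0$, these are $+\infty$ and $-\infty$.

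**Shared value estimates.** Let $(r_i,s_i')_{i\le n}$ be the rewards and next states that the group observed at a pair $x$ of layer $h$ in earlier episodes. Going backward over the layers, set
$$\begin{aligned}\overline Q(x)&=(H-h+1)\wedge\big[\mathrm{up}\big((r_i+\overline V(s_i'))_i\big)+2\tau\big],\\ \underline Q(x)&=0\vee\big[\mathrm{lo}\big((r_i+\underline V(s_i'))_i\big)-2\tau\big].\end{aligned}\tag{4}$$
Here $\bar\pi(s)\in\arg\max_a\overline Q(s,a)$, $\overline V(s)=\overline Q(s,\bar\pi(s))$ and $\underline V(s)=\underline Q(s,\bar\pi(s))$. Further define
$$W=\overline Q-\underline Q,\qquad\mathcal A(s)=\{a:\overline Q(s,a)\ge\underline V(s)\},\qquad w(s)=\max_{a\in\mathcal A(s)}W(s,a).$$
For any data and any $\tau$, backward induction gives $0\le\underline Q\le\overline Q\le H-h+1$. In particular, $\bar\pi(s)\in\mathcal A(s)$.

**Private value estimates.** A private step starts a *segment*, which runs through settled states and ends at the next state $z$ that is not settled. Let $g$ be the reward collected from the private step up to arrival at $z$. If $z$ is private or $\bot$, the player stores the record $(g,z)$. If $z$ is open, it stores $(g+\overline V(z),\bot)$, using the current $\overline V$.

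From its own records $(g_i,z_i)_i$ at a menu pair $x$ of layer $h$, player $p$ computes, again backward over the layers,
$$\tilde Q_p(x)=(H-h+1)\wedge\mathrm{up}\big((g_i+\tilde V_p(z_i))_i\big),\qquad\tilde V_p(s)=\max_{a\in\mathrm{menu}(s)}\tilde Q_p(s,a).\tag{5}$$
Settled states contribute no bonus to (5). A handover introduces a bias of order $H\tau$, but it occurs only when $w(s)>24H\tau$. At that point statistical error dominates the bias, and the whole group shares the cost of statistical error.

**Adapting to unknown dissimilarity.** Our second algorithm, **Audit**, runs several copies of Handover. Each copy sees only the trajectories generated on its behalf. Let
$$\tau_0=\frac1{25HMK},\qquad\mathcal T=\{2^j\tau_0:j\ge0\}\cap[0,4H],\qquad\mathcal N=\{2^j:j\ge0\}\cap[1,M],$$
$$\alpha=3c_0L^3\big(H\sqrt{SAMK}+MH^2S^2A\big),$$
where $c_0\ge1$ is the absolute constant in Proposition 15.

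> **Algorithm 2: Audit**
>
> For each budget $\beta=4\alpha,8\alpha,16\alpha,\dots$, and within it for each $\tau\in\mathcal T$, run the following *trial*. Stop when $K$ episodes have been played in total.
>
> For each $m\in\mathcal N$, draw a uniformly random set $G_m$ of $m$ players. Start these fresh copies:
>
> - the *leader*, Handover$(\tau,[M])$;
> - an *auditor*, Handover$(\tau',G_m)$, for each $j=(m,\tau')\in\mathcal N\times\mathcal T$;
> - a *solo copy*, Handover$(0,\{p\})$, for each player $p$.
>
> For cycles $t=1,2,\dots$:
>
> 1. Play one episode of the leader.
> 2. Play one episode of each auditor that has not been retired. Players outside its group repeat their policy from step 1 and discard the data.
> 3. If $M$ divides $t$, play one episode in which every player runs its solo copy.
> 4. Let $D_j(t)$ be the total reward of auditor $j$, minus the total reward of its group in the leader's episodes. Let $D'_p(t)$ be $M$ times the total reward of $p$'s solo copy, minus the total reward of $p$ in the leader's episodes.
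> 5. Retire every auditor with $D_j(t)<-\beta$. End the trial if a remaining auditor has $D_j(t)>\beta$, or if some $D'_p(t)>\beta$.

An auditor with the right tolerance stays within the budget if its group is small enough. It then measures the leader's regret on a random sample of players. Such a sample could miss a few players with very large regret, and the solo copies rule this out.

## 4 Performance guarantees

Our bounds count near-optimal actions only at states where they compete with each other.

**Definition 3.** A pair $(s,a)$ is *contested* if it is not subpar and $(s,a')$ is not subpar for some $a'\ne a$. We write $\mathcal C_\epsilon$ for the set of contested pairs, and $d=d_\epsilon=|\mathcal I_\epsilon^C|-S$.

**Lemma 4.** *For $\epsilon$-dissimilar MDPs, $0\le d\le|\mathcal C_\epsilon|\le2d$, and at most $d\wedge S$ states have a contested pair.*

### 4.1 Upper bounds

Let $\Lambda=H^2S^2A+MHSA+MH^2d(d\wedge S)$. Note that $\Lambda\le3MH^2S^2A$.

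**Theorem 5** (Gap-independent bound). *If the MDPs are $\epsilon$-dissimilar, then with probability at least $1-\delta$, Handover$(\epsilon,[M])$ satisfies*
$$\mathrm{Reg}(K)\lesssim L^3\big(H\sqrt{SAMK}+MH\sqrt{dK}+\Lambda\big).$$

Since $\sqrt{SAM}\le\sqrt{|\mathcal I_\epsilon|M}+M\sqrt{|\mathcal I_\epsilon^C|}$, this bound implies (2). The main change is that $MH\sqrt{(S+d)K}$ becomes $MH\sqrt{dK}$. If $d=O(1)$ and $M\ge SA$, the leading terms improve by a factor of order at least $\sqrt S$. If $d=0$, they improve by a factor of order $1+\sqrt{M/A}$. Compared with the rate $MH\sqrt{SAK}$ of independent learners, the gain is now of order $\sqrt{M\wedge(SA/d)}$, and it is no longer capped at $\sqrt A$.

**Theorem 6** (Unknown dissimilarity). *Audit does not take $\epsilon$ or $d$ as input. If the MDPs are $\epsilon$-dissimilar, then with probability at least $1-\delta$ it satisfies*
$$\mathrm{Reg}(K)\lesssim L^8\big(H\sqrt{SAMK}+MH\sqrt{dK}+MH^2S^2A\big).$$

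This bound also implies (2). For bandits ($H=S=1$), it reads
$$\tilde O\Big(\sqrt{AMK}+M\sqrt{(|\mathcal I_\epsilon^C|-1)K}+MA\Big).$$
Up to logarithms and the constant in the definition of subpar arms, this is the rate that [2] obtains for *known* $\epsilon$. For unknown $\epsilon$, the leading term in [2] is $(|\mathcal I_{2\epsilon}|+M|\mathcal I_{2\epsilon}^C|)\sqrt K$.

**Theorem 7** (Gap-dependent bound). *If the MDPs are $\epsilon$-dissimilar, then with probability at least $1-\delta$, Handover$(\epsilon,[M])$ satisfies*
$$\mathrm{Reg}(K)\lesssim L^3\Big(\sum_{x\in\mathcal I_\epsilon}\frac{H^2}{\min_p\mathrm{gap}_p(x)}+\frac{SH^2}{H\epsilon\vee\mathrm{gap}_{\min}}+\sum_p\sum_{x\in\mathcal C_\epsilon}\frac{H^2}{\mathrm{gap}_p(x)\vee\mathrm{gap}_{p,\min}}+\Lambda\Big).$$

Compared with (3), uncontested optimal pairs are charged once instead of $M$ times, and $H^3$ becomes $H^2$. The price is a higher power of the logarithm. Knowledge of $\epsilon$ is needed here: without it, sublinear-regret algorithms cannot improve on the order of the gap-dependent regret of independent learners, even in bandits [2].

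### 4.2 Lower bounds

**Theorem 8** (Gap-independent lower bound). *Let $A\ge2$, $H\ge2$, $S\ge4H$, $M\ge1$, $0\le d\le S(A-1)$ and $K\ge SA+2\cdot10^4H^4d$ be integers. There is an $\epsilon\ge0$ such that every algorithm, even one given $\epsilon$, has an $\epsilon$-dissimilar instance with $d_\epsilon\le d$ on which*
$$\mathbb E[\mathrm{Reg}(K)]\ge\tfrac1{400}\big(H\sqrt{SAMK}+MH\sqrt{dK}\big).$$

Thus the leading terms of Theorems 5 and 6 are optimal up to logarithms. The next result shows that the threshold defining contested pairs also has the right order.

**Proposition 9.** *Define $\mathcal C'_\epsilon$ like $\mathcal C_\epsilon$, with $96H\epsilon$ replaced by $H\epsilon/5$. Let $K\ge H\ge2$, $A=2$ and $S=2H-1$. There is an $\epsilon$ such that every algorithm has an $\epsilon$-dissimilar instance with $\mathcal C'_\epsilon=\emptyset$ and $\mathbb E[\mathrm{Reg}(K)]\ge M\sqrt{HK}/64$.*

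Taking $M=K\to\infty$ shows that Theorem 5 would be false with $|\mathcal C'_\epsilon|$ in place of $d$.

## 5 Related Work

**Regret minimization for MDPs.** The closest algorithmic precursor is the adaptive multi-step bootstrap of Xu, Ma and Du [3]. We take two ideas from it: rolling out through states whose best action is known, and exploring the surviving action with the widest interval. Zhang and Wang [1] suggested that [3] might help to remove the dependence on optimal pairs. The division into shared and private learners, and the handover rule that controls the pooling bias, are new here.

We also use upper and lower value bounds [4, 5], recursions that lose a factor $1+O(1/H)$ per step [6], and monotone bonuses [7]. For a single task, gap-dependent bounds with $H^3$ appear in [8] and with $H^2$ in [9]. Starting the analysis at the first suboptimal action is an idea from [10].

**Multi-task and concurrent learning.** To our knowledge, (2) and (3) are the best published bounds for $\epsilon$-MPERL. For bandits with known $\epsilon$, Wang et al. [2] already obtain the count $|\mathcal I_\epsilon^C|-1$, which $d$ generalizes. Labbi et al. [11] treat heterogeneous federated RL, with an additive heterogeneity term in the regret. Woo, Joshi and Chi [12] study personalization with a common transition kernel and known rewards. Wu et al. [13] transfer from offline data with shifted dynamics to a single target task.

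**Model selection.** The adaptive method of [2] is based on Corral [14]. Our reward comparisons resemble the tests used in regret balancing [15, 16]. These general methods can lose a polynomial factor when the regret bound of the best candidate is unknown. Audit avoids the loss by running candidates on fewer *players*, since the unknown part of the regret bound is linear in the group size.

## 6 Conclusion and Future Directions

To leading order, each player in $\epsilon$-MPERL pays separately only for contested decisions, and this remains true when $\epsilon$ is unknown.

Several questions remain. We have not optimized the logarithmic factors or the lower-order terms, and our upper and lower bounds match only for large $K$. Theorem 7 still charges the uncontested optimal pairs once, and using multi-step estimates in the shared bounds might remove this term. It would also be useful to find an analogue of contested pairs under function approximation.

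## A Proof of Lemma 4

Let $k_s$ be the number of non-subpar actions at $s$. By Lemma 2, an action that is optimal for one player has gap at most $4H\epsilon$ for all players, so $k_s\ge1$. We have $d=\sum_s(k_s-1)$ and $|\mathcal C_\epsilon|=\sum_{s:k_s\ge2}k_s$. The claims follow because $1\le k_s-1\le k_s\le2(k_s-1)$ whenever $k_s\ge2$. ∎

## B Additional Definitions Used in the Proofs

Fix an $\epsilon$-dissimilar instance. Call $\tau$ *admissible* if $\epsilon\le\tau\le2\epsilon\vee\tau_0$. Through Appendix C.4, we analyze $N\le K$ episodes of Handover$(\tau,G)$, with $\tau$ admissible and $|G|=m$. This analysis is valid for any $L\ge1+\ln(MK)$. We omit the episode index $k$ when it is fixed.

**Parameters.** Let $\eta=1/(4H)$ and $\rho=(1+\eta)^2$, so that $\rho^H\le e^{1/2}<2$. For $z>0$, let
$$\lambda(z)=\frac{z\wedge18}{288H^2}.$$
Then $\lambda(z)\le1/(16H^2)$ and $1/\lambda(z)\le16H^2+288H^2/z$. Let $\Delta>0$ and $\Delta_p>0$ be deterministic numbers, to be chosen later, and set
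$$\lambda_x=\lambda\big(\min_q\mathrm{gap}_q(x)\vee\Delta\big),\qquad\lambda_{p,x}=\lambda\big(\mathrm{gap}_p(x)\vee\Delta_p\big).$$

**Pooled samples.** For the pooled samples at $x$, let $\hat P(\cdot|x)$ be the empirical distribution of next states. Let $\bar P(\cdot|x)$ be the average, over these samples, of the kernel of the player who produced the sample. Let $v_p(x)$ be the variance of $r+V_p^\star(s')$ at $x$ in the MDP of $p$.

**Segments.** Consider a segment of player $p$ from $x$ under the labels of episode $k$.

- Let $\sigma_p^k(x)$ be the expected sum of $v_p$ over its steps.
- If $z$ is private in episode $k$, let $T_p^k(z|x)$ be the probability that the segment ends at $z$. Otherwise let $T_p^k(z|x)=0$.

Both quantities are nondecreasing in $k$. Indeed, settling more states can only extend a segment. Moreover, a path through settled states to a private state remains such a path in all later episodes.

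For the $i$-th record of $p$ at $x$, let $k_i$ be its episode. Let $\tilde y_i$ be the reward collected in the segment plus $V_p^\star$ at its actual end state. Let $\omega_i=w^{k_i}(z)$ if it ended at an open state $z$, and $\omega_i=0$ otherwise.

An episode is *sound* if every settled action in it is optimal for every player. Soundness is determined before the episode is played.

**Estimation costs.** With $n$ the current number of pooled samples at $x$, and $n_p$ the number of records of $p$ at $x$, define
$$\phi(x)=H\wedge\Big(\frac6{\lambda_x}+7SH^2\Big)\frac Ln,\qquad\psi_p(x)=H\wedge\Big[\Big(\frac6{\lambda_{p,x}}+6(d\wedge S)H^2\Big)\frac L{n_p}+2\langle\omega\rangle\Big].$$
Each equals $H$ when its count is zero.

Over all $N$ episodes and all players in $G$, let $\hat\Sigma_\phi$ be the sum of $\phi$ over all steps. Let $\hat\Sigma_\psi$ be the sum of $\psi_p$ over private steps, and $\hat\Sigma_w$ the sum of $w$ over handovers. Let $\Sigma_\phi,\Sigma_\psi,\Sigma_w$ be the same sums with the contribution of each episode $k$ replaced by its expectation under $\mathbb E_k$.

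## C Proof of the Upper Bounds

**Proof outline.** Appendix C.1 collects the concentration events, and C.2 shows that the value bounds and labels are correct. Appendix C.3 bounds the regret after a handover by $\phi$, and the regret before it by $\psi_p$. Appendix C.4 sums these costs and proves Theorems 5 and 7. Appendix C.5 proves Theorem 6, and C.6 contains general lemmas.

### C.1 A clean event

Let $E$ be the event that the following hold for all pairs $x$, all players $p\in[M]$, all states $s',z$ and all sample sizes $n\ge1$. Statements (E3)–(E5) concern only records from sound episodes.

- **(E1)** The pooled targets $y_i=r_i+V_p^\star(s_i')$ satisfy $|\langle y\rangle-Q_p^\star(x)|\le2\tau+b(y)$.
- **(E2)** $\hat P(s'|x)\le(1+\eta)\bar P(s'|x)+4HL/n$.
- **(E3)** $|\langle\tilde y\rangle-Q_p^\star(x)|\le b(\tilde y)$.
- **(E4)** $\sum_{i\le n}(\tilde y_i-Q_p^\star(x))^2\le2\sum_{i\le n}\sigma_p^{k_i}(x)+H^2L$.
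- **(E5)** $|\{i\le n:z_i=z\}|\le(1+\eta)\sum_{i\le n}T_p^{k_i}(z|x)+4HL$, for $z\neq\bot$.
- **(E6)** $\Sigma_\phi\le2\hat\Sigma_\phi+2H^2L$, $\ \Sigma_\psi\le2\hat\Sigma_\psi+2H^2L$, and $\hat\Sigma_w\le2\Sigma_w+HL$.

**Lemma 10.** $\Pr(E)\ge1-10(MSAK)^2e^{-L}$.

*Proof.* Reveal the data in the order of episode, player and step. Whether a step produces a sample or a record at $x$ is known before its outcome. Hence Lemmas 18 and 19 apply to these subsequences.

A pooled target produced by player $q$ has conditional mean $R_q(x)+P_qV_p^\star(x)$, which is within $2\epsilon\le2\tau$ of $Q_p^\star(x)$. Lemma 19 gives (E1). Lemma 18(a) gives (E2) and (E5).

In a sound episode, $Q_p^\star(x_t)=V_p^\star(s_t)$ at each settled step of a segment. Therefore $\tilde y_i-Q_p^\star(x)$ is the sum, over the segment, of the martingale differences $r_t+V_p^\star(s_{t+1})-Q_p^\star(x_t)$. By optional stopping, this sum has conditional mean zero and second moment $\sigma_p^{k_i}(x)$. Lemma 19 gives (E3), and Lemma 18(a) gives (E4).

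Finally, (E6) is Lemma 18 applied with one term per trajectory. A union bound completes the proof. ∎

### C.2 Validity of value function bounds

**Lemma 11.** *On $E$, the following hold in every episode and for every $p\in[M]$.*

1. *$\underline Q\le Q_p^\star\le\overline Q$ and $\underline V\le V_p^\star\le\overline V$.*
2. *$\mathcal A(s)$ contains every optimal action of $p$. Hence the episode is sound, and every menu contains an optimal action of $p$.*
3. *$\mathrm{gap}_p(s,a)\le2w(s)$ for $a\in\mathcal A(s)$. If $x$ is a handover pair or has the form $(s,\bar\pi(s))$, then $\mathrm{gap}_p(x)\le2W(x)$.*
4. *Every menu pair is contested.*
5. *If $p\in G$, then $\tilde Q_p\ge Q_p^\star$ on menu pairs and $\tilde V_p\ge V_p^\star$ on private states.*

*Proof.* Item 1 follows by backward induction. If it holds on the next layer, then (E1) and the monotonicity of $\mathrm{up}$ and $\mathrm{lo}$ (Lemma 17) give the bounds on $Q_p^\star$. These imply the bounds on $V_p^\star$.

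For item 2, an optimal action $a$ satisfies $\overline Q(s,a)\ge V_p^\star(s)\ge\underline V(s)$.

For item 3, every $a\in\mathcal A(s)$ has $\underline V(s)\le\overline Q(s,a)$. Hence
$$\mathrm{gap}_p(s,a)\le\overline V(s)-\underline Q(s,a)\le W(s,\bar\pi(s))+W(s,a),$$
which gives both claims.

For item 4, suppose first that $\tau\le2\epsilon$. A menu has at least two actions. By item 3, each has gap at most $48H\tau\le96H\epsilon$ for every player, so each is contested.

Otherwise $\tau\le\tau_0$, and we show that no state becomes private. If $x$ has no samples, then $W(x)\ge1$. If it has samples, let $u_i=r_i+\overline V(s_i')$ and $\zeta=1/(MK)$. Every bonus is at least $\zeta$, and $\langle u\rangle\in[0,H-h+1]$. Therefore
$$W(x)\ge\big[(H-h+1)\wedge(\langle u\rangle+\zeta)\big]-\big[0\vee(\langle u\rangle-\zeta)\big]\ge\zeta.$$
In both cases $W(x)\ge\zeta>24H\tau$.

For item 5, item 1 and the definition of the records give
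$$0\le g_i+V_p^\star(z_i)-\tilde y_i\le\omega_i.\tag{6}$$
Suppose that $\tilde V_p\ge V_p^\star$ on later layers. Then $g_i+\tilde V_p(z_i)\ge\tilde y_i$, so (E3) and monotonicity give $\tilde Q_p(x)\ge Q_p^\star(x)$. Item 2 then gives $\tilde V_p\ge V_p^\star$ on the current layer. ∎

### C.3 Bounding the regret of one episode

Fix an episode and a player $p\in G$. Let $\mathcal R(x)$ and $\Phi(x)$ be the expected sums of $\mathrm{gap}_p$ and of $\phi$ when $p$ takes the pair $x$ and then follows $\bar\pi$. Both sums include the step at $x$.

**Lemma 12.** *On $E$, if $\mathrm{gap}_p(x)\le2W(x)$, then*
$$X(x):=W(x)\vee\tfrac13\mathcal R(x)\le16H\tau+\Delta/9+3\Phi(x).$$
*If $x$ is a handover pair, then $X(x)\le\Delta/3+9\Phi(x)$.*

*Proof.* We first prove a one-step inequality at an arbitrary pair $x$ with $n\ge1$ samples. Write $\lambda=\lambda_x$. Let $l\le y\le u$ be the vectors of targets formed with $\underline V$, $V_p^\star$ and $\overline V$. Since $4\lambda H\le\eta$, Lemma 17 and (E1) give
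$$\begin{aligned}W(x)&\le4\tau+2b_\lambda(y)+(1+\eta)\langle u-l\rangle,\\ (\overline Q-Q_p^\star)(x)&\le4\tau+2b_\lambda(y)+(1+\eta)\langle u-y\rangle.\end{aligned}\tag{7}$$
By (E2) and $\|\bar P(\cdot|x)-P_p(\cdot|x)\|_1\le\tau/H$, every function $f$ with values in $[0,B]$ satisfies
$$\hat Pf(x)\le(1+\eta)\Big(P_pf(x)+\frac{B\tau}{2H}\Big)+\frac{4SHBL}n.\tag{8}$$

Take $f=(V_p^\star-P_pV_p^\star(x))^2$, for which $B=H^2$ and $P_pf(x)\le v_p(x)$. The rewards have empirical variance at most $1/4$, so
$$\mathrm{var}(y)\le\tfrac12+2\hat Pf(x)\le\tfrac12+\tfrac52v_p(x)+\tfrac54H\tau+8SH^3L/n.$$
As $\lambda\le1/(16H^2)$, this yields
$$2b_\lambda(y)\le2\lambda(1+5v_p(x))+\tau+\frac{2SHL}n+\frac{6L}{\lambda n}.$$
For $f$ with values in $[0,H]$, (8) gives
$$(1+\eta)\hat Pf(x)\le\rho P_pf(x)+\tau+5SH^2L/n.$$
Apply this with $f=\overline V-\underline V$ and with $f=\overline V-V_p^\star$, and substitute in (7). Writing $e(x)=6\tau+2\lambda_x(1+5v_p(x))+\phi(x)$, we obtain
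$$\begin{aligned}W(x)&\le e(x)+\rho P_p(\overline V-\underline V)(x),\\ (\overline Q-Q_p^\star)(x)&\le e(x)+\rho P_p(\overline V-V_p^\star)(x).\end{aligned}\tag{9}$$
The left sides are at most $H$. So (9) also holds when $\phi(x)=H$, including the case $n=0$.

Now let $x$ be the pair in the statement, in layer $h$. For $x'=(s,\bar\pi(s))$ we have
$$(\overline V-\underline V)(s)=W(x'),\qquad(\overline V-V_p^\star)(s)=(\overline Q-Q_p^\star)(x')-\mathrm{gap}_p(x').$$
Unroll (9) along $\bar\pi$, using $1\le\rho^{t-h}\le2$ and $\overline Q(x)\ge Q_p^\star(x)$. This gives
$$W(x)\le\Gamma,\qquad\mathcal R(x)-\mathrm{gap}_p(x)\le\Gamma,\qquad\text{where }\Gamma=2\,\mathbb E\sum_{t\ge h}e(x_t).$$
By the hypothesis on $x$, $\mathcal R(x)\le3\Gamma$, and so $X(x)\le\Gamma$.

Since $1+5v_p\le6H^2$,
$$2\lambda_{x_t}(1+5v_p(x_t))\le\frac{\mathrm{gap}_p(x_t)}{24}+\frac{\Delta(1+5v_p(x_t))}{144H^2}.$$
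By Lemma 16, the expected sum of these terms is at most $(\mathcal R(x)+\Delta)/24$. Hence
$$\Gamma\le12H\tau+\frac{3\Gamma+\Delta}{12}+2\Phi(x).$$
Rearranging proves the first claim.

At a handover pair, the hypothesis holds by Lemma 11, and $X(x)\ge W(x)>24H\tau$. Thus $16H\tau\le\frac23X(x)$, which gives the second claim. ∎

For a private state $s$ reached before any handover, let $\tilde{\mathcal R}(s)$ and $\Psi(s)$ be the expected sums of $\mathrm{gap}_p$ and of $\psi_p$ over the private steps from $s$ onward.

**Lemma 13.** *On $E$, $\ \tilde{\mathcal R}(s)\le\Delta_p/2+3\Psi(s)$.*

*Proof.* Let $x$ be a menu pair with $n\ge1$ records. Write $\lambda=\lambda_{p,x}$ and $u_i=g_i+\tilde V_p(z_i)\ge\tilde y_i$. By (E3) and Lemma 17,
$$(\tilde Q_p-Q_p^\star)(x)\le2b_\lambda(\tilde y)+(1+\eta)\langle u-\tilde y\rangle.$$
By (E4) and the monotonicity of $\sigma_p^k$ in $k$,
$$2b_\lambda(\tilde y)\le8\lambda\sigma_p(x)+\frac Ln+\frac{6L}{\lambda n}.$$
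There are at most $d\wedge S$ private states, by Lemmas 4 and 11. So (6), (E5) and the monotonicity of $T_p^k$ give
$$(1+\eta)\langle u-\tilde y\rangle\le2\langle\omega\rangle+\rho\sum_zT_p(z|x)(\tilde V_p-V_p^\star)(z)+\frac{5(d\wedge S)H^2L}n.$$
Here $d\ge1$, because a private state exists. Combining the three displays,
$$(\tilde Q_p-Q_p^\star)(x)\le8\lambda_{p,x}\sigma_p(x)+\psi_p(x)+\rho\sum_zT_p(z|x)(\tilde V_p-V_p^\star)(z).$$
This also holds trivially when $\psi_p(x)=H$.

For the pair $x$ chosen at $s$, the left side equals $(\tilde V_p-V_p^\star)(s)+\mathrm{gap}_p(x)$. Unroll over the at most $H$ private steps and use $\tilde V_p(s)\ge V_p^\star(s)$. This gives
$$\tilde{\mathcal R}(s)\le2\Psi(s)+16\,\mathbb E\sum_{\text{private steps }t}\lambda_{p,x_t}\sigma_p(x_t).$$
By Lemma 16, each $\sigma_p(x_t)$ is at most $H^2$. The segments are disjoint, so the expected sum of the $\sigma_p(x_t)$ is also at most $H^2$. The last term is therefore at most $(\tilde{\mathcal R}(s)+\Delta_p)/18$. Rearranging completes the proof. ∎

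### C.4 Concluding the regret bounds

**Lemma 14.** *On $E$,*
$$\Sigma_\phi\lesssim mHSA+L^2H^2S^2A+L^2\sum_x\frac{H^2}{\min_q\mathrm{gap}_q(x)\vee\Delta},$$
$$\Sigma_\psi\lesssim L\Sigma_w+L^2H^2+L^2mH^2d(d\wedge S)+L^2\sum_{p\in G}\sum_{x\in\mathcal C_\epsilon}\frac{H^2}{\mathrm{gap}_p(x)\vee\Delta_p}.$$

*Proof.* A pair $x$ is visited at most $m$ times per episode, so its $i$-th visit uses at least $i-m$ samples. The first $2m$ visits contribute at most $2mH$ to $\hat\Sigma_\phi$. For later visits, $i-m\ge i/2$. Since $\sum_{i\le MK}1/i\le L$, they contribute at most $2L^2(6/\lambda_x+7SH^2)$ in total. Sum over $x$ and apply (E6).

Now fix a player $p$ and a menu pair $x$. The player adds at most one record at $x$ per episode. Also $\sum_n\frac1n\sum_{i\le n}\omega_i\le L\sum_i\omega_i$. So the contribution of $(p,x)$ to $\hat\Sigma_\psi$ is at most
$$H+L^2\big(6/\lambda_{p,x}+6(d\wedge S)H^2\big)+2L\sum_i\omega_i.$$
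Each handover ends at most one segment, so the $\omega_i$ of all players and pairs sum to at most $\hat\Sigma_w$. Menu pairs lie in $\mathcal C_\epsilon$, which has at most $2d$ elements. Sum over $(p,x)$ and apply (E6). ∎

**Proposition 15.** *There is an absolute constant $c_0\ge1$ such that the following holds for admissible $\tau$, $|G|=m$ and $N\le K$. With probability at least $1-10(MSAK)^2e^{-L}$, the total regret of $G$ in $N$ episodes of Handover$(\tau,G)$ is at most*
$$c_0L^3\big(H\sqrt{SAmN}+mH\sqrt{dN}+H^2S^2A+mHSA+mH^2d(d\wedge S)\big).$$

*Proof.* Work on $E$. Settled actions have zero gap. So the regret (1) comes from private steps and from steps at or after a handover.

Apply Lemma 13 at the first private step of each trajectory, and Lemma 12 at its handover. The regret is at most
$$\tfrac N2\sum_{p\in G}\Delta_p+3\Sigma_\psi+mN\Delta+27\Sigma_\phi.$$
Lemma 12 also gives $\Sigma_w\le mN\Delta/3+9\Sigma_\phi$.

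Choose $\Delta=H\sqrt{SA/(mN)}$. If $d\ge1$, choose $\Delta_p=H\sqrt{d/N}$. If $d=0$, there are no private steps, and the first two terms can be omitted. In Lemma 14, bound the denominators from below by $\Delta$ and $\Delta_p$. Substituting gives the claim. ∎

*Proof of Theorem 5.* Apply Proposition 15 with $\tau=\epsilon$, $G=[M]$ and $N=K$. ∎

*Proof of Theorem 7.* Take $\tau=\epsilon$, $G=[M]$, $N=K$ and $\Delta_p=\mathrm{gap}_{p,\min}$, and work on $E$.

*Case 1: $\mathrm{gap}_{\min}\ge144H\epsilon$.* Set $\Delta=\mathrm{gap}_{\min}$. Menu actions have gap at most $48H\epsilon<\mathrm{gap}_{\min}$, so they are optimal. The first suboptimal pair $x$ of a trajectory, if there is one, is therefore a handover pair or is chosen by $\bar\pi$. In both cases the player follows $\bar\pi$ afterwards.

We have $X(x)\ge\mathcal R(x)/3\ge\Delta/3$, and hence $16H\epsilon+\Delta/9\le2\Delta/9\le\frac23X(x)$. Lemma 12 then gives $\mathcal R(x)\le27\Phi(x)$. Thus $\mathrm{Reg}(K)\le27\Sigma_\phi$.

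*Case 2: $\mathrm{gap}_{\min}<144H\epsilon$.* Set $\Delta=24H\epsilon$. At a handover pair, $X(x)>\Delta$, so Lemma 12 gives $X(x)\le14\Phi(x)$. At the first suboptimal private step, $\tilde{\mathcal R}(s)\ge\Delta_p$, so Lemma 13 gives $\tilde{\mathcal R}(s)\le6\Psi(s)$. Thus
$$\mathrm{Reg}(K)\le42\Sigma_\phi+6\Sigma_\psi,\qquad\Sigma_w\le14\Sigma_\phi.$$

In both cases, $\Delta\ge(H\epsilon\vee\mathrm{gap}_{\min})/6$. Apply Lemma 14, and split the sum over $x$ in the bound on $\Sigma_\phi$ into three parts.

- Subpar pairs give the first term of the theorem.
- At most $S$ pairs are neither subpar nor contested. They give the second term.
- For a contested pair $x$, take a player $p$ that attains $\mathrm{gap}_{\min}$. Then $\mathrm{gap}_p(x)\vee\mathrm{gap}_{p,\min}\le96H\epsilon\vee\mathrm{gap}_{\min}\lesssim\Delta$. So the third term absorbs this pair. ∎

### C.5 Proof of Theorem 6

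Every instance is $2H$-dissimilar, and $d_\epsilon$ is nondecreasing in $\epsilon$. We may therefore assume $\epsilon\le2H$. Then $\mathcal T$ contains an admissible tolerance $\tau^\star$.

Let $\gamma=c_0L^3H\sqrt{dK}$, and note that $\gamma\le\alpha$. Let $\beta^\star$ be the first budget that is at least $3\alpha+M\gamma$. Then $\beta^\star\le6\alpha+2M\gamma\le8M\alpha$. There are $O(L^2)$ trials with $\beta\le\beta^\star$, and each has $O(L^2)$ auditors.

**Good events.** For each of these trials, generate in advance its groups and complete independent runs of all its copies. Use $\lfloor K/M\rfloor$ episodes for solo copies and $K$ episodes for the others. Each copy sees only its own data, so we may view Audit as revealing prefixes of these runs. The leader's complete run is independent of the groups.

Within a trial, let $\ell_p(t)$ be the regret of player $p$ in the leader's first $t$ episodes. Let $a_j(t)$ be the regret of auditor $j$ on its own group in its first $t$ episodes. With probability at least $1-\delta$, the following hold in all these trials and for all $t\le K$.

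- **(G1)** A leader or auditor with tolerance $\tau^\star$ and $m$ players has regret at most $\alpha+m\gamma$. Each solo copy has regret at most $\alpha/M$.
- **(G2)** For each auditor $j=(m,\tau')$, $\ \big|D_j(t)-\sum_{p\in G_m}\ell_p(t)+a_j(t)\big|\le\alpha$.
- **(G3)** For each player $p$, $\ |D'_p(t)-\ell_p(t)|\le2\alpha$.
- **(G4)** For each $m\in\mathcal N$, $\ \frac mM\sum_{p\in[M]}(\ell_p(t)\wedge2\beta)\le2\sum_{p\in G_m}(\ell_p(t)\wedge2\beta)+4\beta L$.

Statement (G1) follows from Proposition 15. For a solo copy, apply it to the one-player instance, which is $0$-dissimilar, with $N=\lfloor K/M\rfloor$ and $d\le SA$.

By Azuma's inequality, a sum of $n$ episode returns is within $H\sqrt{nL}$ of the sum of the policy values, except with probability $2e^{-L}$. This gives (G2), because $2H\sqrt{MKL}\le\alpha$.

For (G3), the same inequality bounds the noise in $D'_p(t)$ by $2H\sqrt{MKL}$. Replacing $M\lfloor t/M\rfloor$ by $t$ changes the optimal total by at most $MH$. These two errors sum to at most $\alpha$. The solo regret, multiplied by $M$, adds at most $\alpha$.

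Statement (G4) is Lemma 18(c), applied conditionally on the leader's complete run.

The total failure probability is $e^{-L}$ times a fixed polynomial in $MSAK$. It is at most $\delta$ when $c_1$ is large enough.

**Larger budgets are never reached.** In trial $(\beta^\star,\tau^\star)$, the leader's regret is at most $\alpha+M\gamma$. By (G2) and (G3), every test statistic is at most $3\alpha+M\gamma\le\beta^\star$. If this trial is reached, it therefore continues until the $K$ episodes are used up.

**The leader's regret in one trial.** Fix a trial with $\beta\le\beta^\star$. Let $m^\star$ be the largest $m\in\mathcal N$ with $m\gamma\le\beta/2$. It exists because $\gamma\le\alpha\le\beta/4$. By maximality,
$$M/m^\star\le2+4M\gamma/\beta.\tag{10}$$
By (G1), the auditor $j^\star=(m^\star,\tau^\star)$ has regret at most $3\beta/4$. So (G2) gives $D_{j^\star}\ge-\beta$ throughout, and this auditor is never retired.

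Let $t$ be the last completed cycle that did not end the trial, with $t=0$ if there is none. The trial has at most $t+1$ cycles. At time $t$, the tests together with (G2) and (G3) give
$$\ell_p(t)\le\beta+2\alpha\le2\beta\quad\text{for all }p,\qquad\sum_{p\in G_{m^\star}}\ell_p(t)\le\beta+\tfrac34\beta+\alpha\le2\beta.$$
The truncation in (G4) is thus inactive. By (G4) and (10),
$$\ell:=\sum_{p\in[M]}\ell_p(t)\le8\beta L\,\frac M{m^\star}\lesssim L(\beta+M\gamma).$$
The leader's episodes in this trial cost at most $\ell+MH$.

**The other episodes.** For an auditor $j$, let $t_j\le t$ be the last cycle after which it had not been retired, with $t_j=0$ if there is none. Then $D_j(t_j)\ge-\beta$, so (G2) gives $a_j(t_j)\le\ell+\beta+\alpha$. The auditor plays at most one more episode, which costs at most $MH$.

During this auditor's episodes, the players outside its group repeat the leader's policies. They contribute at most $\ell+MH$. All solo copies together contribute at most $\alpha$.

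Since $MH\le\alpha\le\beta$, the trial costs $O(L^3(\beta+M\gamma))$. Summing over $O(L^2)$ trials gives $\mathrm{Reg}(K)\lesssim L^5(\alpha+M\gamma)$, which is the stated bound. ∎

### C.6 Miscellaneous lemmas

**Lemma 16.** *For any policy started at any pair of layer $h$, $\ \mathbb E\sum_{t\ge h}v_p(x_t)\le H^2$.*

*Proof.* Let $Z_t=H-\sum_{i=h}^{t-1}r_i-V_p^\star(s_t)\in[0,H]$. Given the history up to $x_t$, the variable $Z_{t+1}$ has mean $Z_t+\mathrm{gap}_p(x_t)\ge Z_t$ and variance $v_p(x_t)$. Hence $\mathbb EZ_{t+1}^2\ge\mathbb EZ_t^2+\mathbb Ev_p(x_t)$. Sum over $t$. ∎

**Lemma 17.** *If $y\le u$ coordinatewise in $[0,H]^n$, then $|b_\lambda(u)-b_\lambda(y)|\le4\lambda H\langle u-y\rangle$. The maps $\mathrm{up}$ and $\mathrm{lo}$ are nondecreasing in each coordinate.*

*Proof.* We have $|\partial\,\mathrm{var}(u)/\partial u_i|=\frac2n|u_i-\langle u\rangle|\le2H/n$, which gives the first claim. For $\lambda\le1/(4H)$, both maps $\langle u\rangle\pm b_\lambda(u)$ are therefore nondecreasing. Taking a minimum or maximum over $\lambda$ preserves this. ∎

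**Lemma 18.** *Let $X_i\in[0,B]$ be adapted, with conditional means $\mu_i$, and let $\theta\in(0,1]$. Each of (a) and (b) holds for all $n$ simultaneously with probability at least $1-e^{-L}$:*

*(a) $\sum_{i\le n}X_i\le(1+\theta)\sum_{i\le n}\mu_i+BL/\theta$;*

*(b) $\sum_{i\le n}\mu_i\le2\sum_{i\le n}X_i+2BL$.*

*(c) For fixed $n$, the inequality in (b) holds with the same probability for a uniform sample drawn without replacement from a list of numbers in $[0,B]$, with each $\mu_i$ replaced by the mean of the list.*

*Proof.* By convexity, the conditional mean of $e^{zX_i/B}$ is at most $\exp((e^z-1)\mu_i/B)$. Apply Ville's maximal inequality for nonnegative supermartingales. For (a), take $z=\theta$ and use $e^\theta-1\le\theta+\theta^2$. For (b), take $z=-1$ and use $1-e^{-1}\ge1/2$.

For (c), we use [17, Theorem 4]: the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement. The same exponential moment bound therefore holds, and Markov's inequality applies. ∎

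**Lemma 19.** *Let $y_i\in[0,H]$ be adapted, with conditional means within $\kappa$ of a constant $q\in[0,H]$. With probability at least $1-2MKe^{-L}$, every prefix $y$ of length $1\le n\le MK$ satisfies $|\langle y\rangle-q|\le\kappa+b(y)$.*

*Proof.* We bound $q-\kappa-\langle y\rangle$; the other side follows by considering $H-y_i$. We may assume $q\ge\kappa$. Then $X_i=q-\kappa-y_i$ lies in $[-H,H]$ and has nonpositive conditional mean.

Fix $\lambda'\in(0,1/(4H)]$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the process $\exp\big(\sum_i(\lambda'X_i-\lambda'^2X_i^2)\big)$ is a supermartingale. So with probability at least $1-e^{-L}$, for all $n$,
$$\langle X\rangle\le\lambda'\big(\mathrm{var}(y)+\langle X\rangle^2\big)+\frac L{\lambda'n}.$$
If $\langle X\rangle>0$, then $\lambda'\langle X\rangle^2\le\langle X\rangle/4$. Hence, whatever the sign of $\langle X\rangle$,
$$\langle X\rangle\le\frac43\Big(\lambda'\mathrm{var}(y)+\frac L{\lambda'n}\Big).$$

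Take a union bound over the at most $MK$ values $\lambda'=2^{-j}/(4H)$ with $0\le j\le\log_2(MK)$. If $1/(HMK)\le\lambda\le1/(4H)$, one of them lies in $[\lambda/2,\lambda]$, which gives $\langle X\rangle\le b_\lambda(y)$. For smaller $\lambda$, we have $b_\lambda(y)\ge H\ge\langle X\rangle$. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Theorem 8

We adapt the construction of [1] so that every state outside a chosen set has a single clearly best action.

**Construction.** The first layer has $S_1=S-2(H-1)\ge S/2$ states. Each later layer has one good and one bad state. Under every action, good states lead to good states and bad states to bad states. Action 1 pays $1$ at a good state and $1/2$ at a bad state. All other rewards are zero. Entering the good chain instead of the bad one is thus worth $(H-1)/2\ge H/4$.

Choose $n\le S_1$ *active* states in the first layer, and let the initial distribution be uniform on them. Choose $2\le u\le A$, and call the actions in $[u]$ *candidates*. Divide the players into equal blocks, and let $T$ be the number of trajectories that one block plays. Set $\mu=\frac18\sqrt{nu/T}$. Since $T\ge K\ge SA$, we have $\mu\le1/8$.

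For each block and active state, draw one special candidate uniformly and independently. The probability of entering the good chain is:

- $\frac12+\mu$ for the special candidate;
- $\frac12$ for the other candidates at active states, and for action 1 at inactive first-layer states;
- $0$ for all other first-layer actions.

The resulting instance is $2H\mu$-dissimilar, and it is $0$-dissimilar if there is only one block. Apart from the candidates at active states and action 1 at the other states, every action has gap at least $1/4$.

**Regret of one block.** Fix a block, an active state $s$, and all other special candidates. Let $\mathbb E_j$ refer to the instance in which $j$ is special at $s$ for this block. Let $\mathbb E_0$ refer to the instance in which no candidate is special there.

Regard the algorithm's internal randomness as drawn in advance. Let $F_j$ be the fraction of the block's $T$ policies that choose $j$ at $s$. Under $\mathbb E_0$, the block visits $(s,j)$ an expected $(T/n)\mathbb E_0F_j$ times. Also $\mathrm{kl}(\frac12,\frac12+\mu)\le4\mu^2$. The chain rule for relative entropy and Pinsker's inequality give
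$$\mathbb E_jF_j\le\mathbb E_0F_j+\sqrt{2\mu^2(T/n)\,\mathbb E_0F_j}=\mathbb E_0F_j+\sqrt{u\,\mathbb E_0F_j/32}.$$
Since $\sum_jF_j\le1$, Jensen's inequality gives
$$\frac1u\sum_{j=1}^u\mathbb E_jF_j\le\frac1u+\frac1{\sqrt{32}}\le\frac34.$$
Every action at $s$ other than the special one has gap at least $\mu H/4$. Summing over the active states, the block's regret, averaged over the random instance, is at least
$$n\cdot\frac Tn\cdot\frac14\cdot\frac{\mu H}4=\frac{H\sqrt{nuT}}{128}.\tag{11}$$

**Case 1: $SA\ge Md$.** Use one block, with $T=MK$, $n=S_1$, $u=A$ and $\epsilon=0$. Every state has a unique optimal action, so $d_0=0$. By (11), the average regret is at least $H\sqrt{SAMK}/(128\sqrt2)$.

**Case 2: $SA<Md$.** Use one block per player, so that $T=K$. Set
$$u=A\wedge(d+1),\qquad n=S_1\wedge\lfloor d/(u-1)\rfloor,\qquad\epsilon=2H\mu.$$
We claim that $d/2\le n(u-1)\le d$. If $u=d+1$, then $n=1$ and the claim is clear. If $u=A$, it follows from $S_1(A-1)\ge d/2$ and from $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

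Hence $d/2\le nu\le2d$. By the assumption on $K$,
$$96H\epsilon=24H^2\sqrt{nu/K}\le0.24<\tfrac14.$$
All actions with gap at least $1/4$ are therefore subpar, and $d_\epsilon\le n(u-1)\le d$. By (11), the average regret is at least $MH\sqrt{dK}/(128\sqrt2)$.

In each case we have obtained the larger of the two terms in the theorem, divided by $128\sqrt2<200$. Some instance attains at least the average, which proves the theorem. ∎

### D.2 Proof of Proposition 9

Let $\mu=1/(8\sqrt{HK})$ and $\epsilon=2\mu$. There is one initial state, with zero reward. Its two actions lead to two disjoint deterministic chains of $H-1$ states each.

In both chains, action 2 pays zero. Action 1 pays a Bernoulli reward, with mean $\frac12$ in the first chain and mean $\frac12+\xi_p\mu$ in the second. The signs $\xi_p\in\{\pm1\}$ are uniform and independent across players. Every such instance is $\epsilon$-dissimilar.

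In the chains, action 2 has gap at least $\frac12-\mu>H\epsilon/5$, because $K\ge H$. At the initial state, the wrong action for a player has gap $(H-1)\mu\ge H\epsilon/4$. So every state has an action whose gap exceeds $H\epsilon/5$ for some player. As $A=2$, this gives $\mathcal C'_\epsilon=\emptyset$.

Fix $p$ and all other signs. The relative entropy between the laws of the interaction under $\xi_p=1$ and $\xi_p=-1$ is at most
$$KH\cdot\mathrm{kl}\big(\tfrac12+\mu,\tfrac12-\mu\big)\le16KH\mu^2=\tfrac14.$$
By Pinsker's inequality, their total variation distance is below $1/2$. In each episode, player $p$ therefore enters the wrong chain with probability at least $1/4$, averaged over $\xi_p$. The average regret is at least $MK(H-1)\mu/4\ge M\sqrt{HK}/64$, and some choice of signs attains it. ∎
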